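\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathcal E_n}
\newcommand{\GBS}{\mathrm{GBS}}
\newcommand{\sech}{\operatorname{sech}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The Cost of Adapting to Heterogeneous Signal Strengths under Hamming Loss in Gaussian Sequence Models with Known Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the independent Gaussian sequence model with $s$ signals among $n$ coordinates, the Gavrilov--Benjamini--Sarkar (GBS) step-down procedure, suitably calibrated, is known to come within $o(s)$ expected errors of the minimax Hamming risk of every heterogeneous signal-strength class. We determine how far this remainder can be reduced by a rule that knows $s$ but not the strengths, assuming $s\to\infty$ and $n/s\to\infty$. If $(\log s)^3/\log n\to\infty$, the smallest worst-case excess over the minimax risk is asymptotic to
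\[
\frac1{4\pi^2}\,
\frac{\sqrt{\log n}+\sqrt{\log s}}{\sqrt{\log n}-\sqrt{\log s}}\,
\log\frac{(\log s)^3}{\log n}.
\]
If $(\log s)^3/\log n$ is bounded, so is the smallest excess. Stepwise testing falls far short of this limit. When $s/\log n\to\infty$, the smallest excess among step-down and step-up procedures with deterministic nondecreasing critical values is asymptotic to $s/\{2e\sqrt{\pi\log(n/s)}\}$. Under polynomial sparsity, GBS at level $(2\log n)^{-1/2}$ attains the latter order.
\end{abstract}

\section{Introduction}

The sparse Gaussian sequence model is simple enough for the limits of multiple testing to be computed precisely. The data are
\[
X_i=\theta_i+Z_i,\qquad Z_i\stackrel{\mathrm{iid}}{\sim}N(0,1),\qquad i=1,\ldots,n,
\]
and each hypothesis $H_{0i}:\theta_i=0$ is tested against $\theta_i\ne0$. Only $s=s_n$ of the means are nonzero. The Hamming loss counts the wrong decisions of both kinds.

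Several procedures designed to control the false discovery rate are optimal for this loss to first order. For the step-up procedure of \citet{BH1995}, \citet{BCFG2011} proved this in a Bayesian model. Minimax results under a common lower bound on the signals were obtained by \citet{BNST2018}. \citet{ACR2024} allowed each signal its own lower bound $a_j$ and found the minimax risk over the resulting class $\Theta(a,s)$ up to $o(s)$ errors.

Recently, \citet[Theorem~4]{Ghosh2026} showed that the step-down procedure of \citet{GBS2009}, at a slowly vanishing level, is within $o(s)$ errors of this minimax risk for every vector $a$. One procedure therefore adapts to all the heterogeneous classes. That paper stresses that its guarantee is additive and need not be relative, and it gives no rate for the remainder. This leaves two questions. How small can the remainder be made by changing the level or the critical sequence? How small can it be made by any rule that does not know $a$?

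Finer results are available in neighboring problems. \citet{NR2012} proved that Benjamini--Hochberg thresholding can reach a relative excess risk $O(1/\sqrt{\log n})$ in a polynomially sparse Gaussian two-group model with a single signal strength and power bounded away from zero and one. For empirical Bayes tests of a normal mean under linear loss, \citet{Liang2000} and \citet{Pensky2003} obtained regret bounds within logarithmic factors of $1/n$ per test. In compound decision theory, the gap between coordinatewise and permutation-invariant oracles goes back to \citet{HR1955}; \citet{LH2025} give recent bounds for squared error. None of these works determines the cost of adapting to the classes $\Theta(a,s)$.

We answer both questions for rules that may use $s$. First, Theorem~\ref{thm:main} treats arbitrary rules in the regime $s\to\infty$, $n/s\to\infty$ of \citet{Ghosh2026}. Adaptation costs a bounded number of errors if and only if $\log s=O\{(\log n)^{1/3}\}$, and when $(\log s)^3/\log n\to\infty$ we find the cost with its exact constant. Second, Theorem~\ref{thm:step} gives the exact asymptotic cost for stepwise procedures with deterministic nondecreasing critical values, provided $s/\log n\to\infty$. It has order $s/\sqrt{\log(n/s)}$, and GBS attains this order under polynomial sparsity.

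Some of our tools are standard. Kernel plug-in rules are classical in empirical Bayes theory \citep{Zhang1997,Liang2000}, as is the link between testing regret and the squared error of an estimated threshold. Polynomial perturbations of a prior, and the passage from empirical Bayes to compound lower bounds, appear in \citet{PW2021}. The main difficulty here is that the density of the data must be estimated at a point where it can grow exponentially in both directions, at different rates. We solve the resulting extremal problem by complex analysis in a strip. A separate argument compares the minimax risk of $\Theta(a,s)$ with that of the best fixed threshold, with no restriction on $a$.

Section~\ref{sec:model} sets up the problem. Section~\ref{sec:results} contains the theorems, and Section~\ref{sec:discussion} discusses their scope. The supporting lemmas are proved in the Appendix.

\subsection*{Notation}
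The standard normal density and upper tail are $\phi$ and $\bar\Phi$. We write $x_n\sim y_n$ if $x_n/y_n\to1$. The letters $c,C$ denote positive constants that may change from line to line, and $C_\delta$ may depend on $\delta$. Inequalities are asserted for all large $n$, and remainder terms are uniform in $\theta$. The total variation norm of a signed measure $\nu$ is $\|\nu\|$.

\section{Sparse Gaussian Model, Excess Risk, and Stepwise Procedures}
\label{sec:model}

\subsection{Sparse Gaussian Sequence Model}

Let $S_\theta=\{i:\theta_i\ne0\}$ and $Y_i=|X_i|$. A rule is a measurable map $\varphi:\R^n\to\{0,1\}^n$, which may depend on $n$ and $s$. Its numbers of false positives and false negatives are $V$ and $T$, and its unnormalized Hamming risk is
\[
r(\theta,\varphi)=\E_\theta(V+T).
\]
The following assumption is in force throughout.

\begin{assumption}[Sparse regime]\label{ass:sparse}
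As $n\to\infty$, $s\to\infty$ and $n/s\to\infty$.
\end{assumption}

\subsection{Heterogeneous Classes and the Cost of Adaptation}

For $a\in(0,\infty)^s$, the class $\Theta(a,s)$ of \citet{ACR2024} consists of the vectors whose support can be listed as $\{i_1,\ldots,i_s\}$, with $s$ distinct indices, so that $|\theta_{i_j}|\ge a_j$ for all $j$. Its minimax risk is
\[
M(a)=\inf_\varphi\sup_{\theta\in\Theta(a,s)}r(\theta,\varphi).
\]
Define the \emph{excess} of a rule and the \emph{cost of adaptation} by
\[
\Ex(\varphi)=\sup_{a\in(0,\infty)^s}\Big\{\sup_{\theta\in\Theta(a,s)}r(\theta,\varphi)-M(a)\Big\},
\qquad
\Ex^*=\inf_\varphi\Ex(\varphi).
\]
In this notation, \citet{Ghosh2026} proves $\Ex(\varphi^{\GBS})=o(s)$ for levels satisfying $\alpha_n\to0$ and $\log(1/\alpha_n)=o(\sqrt{\log(n/s)})$.

Write $|\theta|$ for the vector of nonzero magnitudes of $\theta$. If $\theta\in\Theta(a,s)$, then $\theta\in\Theta(|\theta|,s)\subseteq\Theta(a,s)$. Hence
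\begin{equation}\label{eq:pointwise}
\Ex(\varphi)=\sup_{|S_\theta|=s}\{r(\theta,\varphi)-M(|\theta|)\}.
\end{equation}

\subsection{Threshold Rules}

If $X\sim N(\mu,1)$, the density of $|X|$ is the restriction to $[0,\infty)$ of the even function
\begin{equation}\label{eq:folded}
p_\mu(y)=\phi(y-\mu)+\phi(y+\mu)=2\phi(y)e^{-\mu^2/2}\cosh(\mu y).
\end{equation}
For $|S_\theta|=s$, put
\[
f_0=(n-s)p_0,\qquad f_1=\sum_{i\in S_\theta}p_{\theta_i},\qquad f=f_0+f_1,\qquad d=f_1-f_0.
\]
By \eqref{eq:folded}, $f_1/f_0$ increases on $[0,\infty)$ from a value below one to infinity. Let $t_\theta$ be the positive zero of $d$. The rule $\varphi^t$ that rejects $H_{0i}$ when $Y_i\ge t$ has risk
\[
r_\theta(t)=\int_t^\infty f_0+\int_0^tf_1.
\]
This risk decreases up to $t_\theta$ and increases afterwards. Its minimum is $r_\theta^*=\int_0^\infty\min(f_0,f_1)$. Enlarging a signal lowers the risk of $\varphi^t$, so
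\begin{equation}\label{eq:trivial}
M(|\theta|)\le r_\theta^*.
\end{equation}

\subsection{Stepwise Procedures}

Let $P_{(1)}\le\cdots\le P_{(n)}$ be the ordered values of $P_i=2\bar\Phi(Y_i)$, and fix deterministic constants $0<c_1\le\cdots\le c_n\le1$. The step-down and step-up procedures make, respectively,
\[
R=\max\{k:P_{(j)}\le c_j\text{ for all }j\le k\}
\qquad\text{and}\qquad
R=\max\{k:P_{(k)}\le c_k\}
\]
rejections, where $\max\emptyset=0$. In both cases the rejected set is $\{i:P_i\le c_R\}$, with $c_0=0$. Let $\mathcal S_n$ be the class of all these procedures. Their constants may depend on $s$. The GBS procedure at level $\alpha$ is the step-down procedure with $c_j=j\alpha/\{n+1-j(1-\alpha)\}$.

\section{The Cost of Adaptation over Heterogeneous Signal-Strength Classes}
\label{sec:results}

\subsection{Arbitrary Procedures}

The first theorem gives the limit for all rules, including those that use $s$.

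\begin{theorem}[Cost of adaptation under Hamming loss]\label{thm:main}
Let Assumption~\ref{ass:sparse} hold.
\begin{enumerate}
\item[(i)] If $(\log s)^3/\log n\to\infty$, then
\begin{equation}\label{eq:main}
\Ex^*\sim\frac1{4\pi^2}\,
\frac{\sqrt{\log n}+\sqrt{\log s}}{\sqrt{\log n}-\sqrt{\log s}}\,
\log\frac{(\log s)^3}{\log n}.
\end{equation}
\item[(ii)] If $(\log s)^3/\log n$ is bounded, then $\Ex^*$ is bounded.
\end{enumerate}
\end{theorem}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:main}}]
Put $A=\sqrt{2\log n}$ and $B=\sqrt{2\log s}$. Let $\ell\to\infty$ satisfy $B^3/A\le e^\ell\le A^2$. By \eqref{eq:pointwise} and Lemmas~\ref{lem:benchmark} and~\ref{lem:upper},
\begin{equation}\label{eq:ub}
\Ex^*\le\{1+o(1)\}\frac{A+B}{A-B}\,\frac{\ell}{2\pi^2}.
\end{equation}
In case (i), take $\ell=\log(B^3/A)=\frac12\log\{(\log s)^3/\log n\}+\log2$. Lemma~\ref{lem:lower} gives the matching lower bound.

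In case (ii), $B/A\to0$. If $\Ex^*\to\infty$ along a subsequence, then \eqref{eq:ub} along that subsequence, with $\ell=\min\{\sqrt{\Ex^*},\log A\}$, is a contradiction.
\end{proof}

Three examples show the range of \eqref{eq:main}:
\[
\Ex^*\sim
\begin{cases}
\dfrac{3x-1}{4\pi^2}\log\log n,&\log s\sim(\log n)^x,\quad 1/3<x<1,\\[2ex]
\dfrac1{2\pi^2}\dfrac{1+\sqrt\beta}{1-\sqrt\beta}\log\log n,&\log s\sim\beta\log n,\quad0<\beta<1,\\[2ex]
\dfrac2{\pi^2}\log n,&s\sim n/\log n.
\end{cases}
\]
The constant is a ratio of two quantities. In the relevant range of thresholds, the slope of $\log(f_1/f_0)$ at $t_\theta$ can be as small as $A-B$. The variance needed to estimate $f(t_\theta)$ can be as large as $f(t_\theta)(A+B)\ell/(2\pi^2)$. The lower bound realizes both extremes at once, using weak signals near $A-B$, strong signals near $A+B$, and a small perturbation of the distribution of strengths.

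\begin{remark}[Relative sharpness]
In case (i), a single rule has maximal risk $\{1+o(1)\}M(a)$ over every sequence of classes with $M(a)/\Ex^*\to\infty$. When $\log s\sim\beta\log n$ with $0<\beta<1$, it suffices that $M(a)/\log\log n\to\infty$. An additive bound $o(s)$ guarantees this conclusion only when $M(a)/s$ is bounded away from zero.
\end{remark}

\subsection{Step-Down and Step-Up Procedures}

The second theorem shows how much can be gained by changing the critical sequence.

\begin{theorem}[Cost of adaptation for stepwise procedures]\label{thm:step}
Let Assumption~\ref{ass:sparse} hold.
\begin{enumerate}
\item[(i)] If $s/\log n\to\infty$, then
\[
\inf_{\varphi\in\mathcal S_n}\Ex(\varphi)\sim\frac{s}{2e\sqrt{\pi\log(n/s)}}.
\]
A constant critical sequence depending on $n$ and $s$ attains this value asymptotically.
\item[(ii)] If $\log s/\log n\to\beta\in(0,1)$, then the excess of GBS at level $(2\log n)^{-1/2}$ is of exact order $s/\sqrt{\log n}$.
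\end{enumerate}
\end{theorem}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:step}}]
Put $a^*=\sqrt{2\log(n/s)}$ and $\Delta=s\phi(0)/a^*$, so that the value claimed in (i) is $\Delta/e$. Our assumptions give $\sqrt s=o(\Delta)$. By Lemma~\ref{lem:benchmark} and \eqref{eq:rho}, also $r^*_\theta-M(|\theta|)=O(\log s)=o(\Delta)$.

Define $c^\circ=2\bar\Phi(t^\circ)$ by $(n-s)c^\circ=\Delta/e$. Mills' ratio gives $t^\circ=a^*+o(1)$ and
\[
f_0(t^\circ-x/a^*)\sim s\phi(0)e^{x-1},
\]
locally uniformly in $x$. If $t_\theta\ge t^\circ$, then $r_\theta(t^\circ)-r_\theta^*\le\int_{t^\circ}^\infty f_0=\Delta/e$. Suppose $t_\theta<t^\circ$. Since $f_1(y)\le s\{\phi(0)+\phi(y)\}$, we have $t_\theta\ge t^\circ-\{1+o(1)\}/a^*$, and
\begin{equation}\label{eq:fixed}
r_\theta(t^\circ)-r_\theta^*=\int_{t_\theta}^{t^\circ}d
\le\Delta\int_0^1(1-e^{x-1})\,dx+o(\Delta)=\Delta/e+o(\Delta).
\end{equation}
Thus $c_j\equiv c^\circ$ gives the upper bound. If all signals equal $a^*$, then $f_1(y)\sim s\phi(0)$ for $y=a^*+o(1)$. In that case $t_\theta<t^\circ$ and \eqref{eq:fixed} is an equality.

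For the lower bound, fix $\varphi\in\mathcal S_n$. Suppose first that $c_s\ge c^\circ$, and let all signals tend to infinity with $n$ fixed. With probability tending to one, $R\ge s$, so every null with $P_i\le c_s$ is rejected. Since $r^*_\theta\to0$, we obtain $\Ex(\varphi)\ge(n-s)c_s\ge\Delta/e$.

Suppose next that $c_s<c^\circ$, and let all signals equal $a^*$. Write $V(t)$ and $T(t)$ for the errors of $\varphi^t$, and define $t'<t^\circ$ by $\E V(t')=s$. Then $t'=a^*+o(1)$, so both $\E T(t')$ and $r_\theta(t^\circ)$ are asymptotic to $s/2$. Let
\[
\Xi=\sup_{t\ge t'}\{|V(t)-\E V(t)|+|T(t)-\E T(t)|\}.
\]
The Dvoretzky--Kiefer--Wolfowitz inequality, applied to the signals and, conditionally on $V(t')$, to the nulls above $t'$, gives $\E\Xi\le C\sqrt s$.

The rule $\varphi$ thresholds at a random point $\hat t\in[0,\infty]$. If $R\le s$, then $\hat t\ge t^\circ$ and its loss is at least $r_\theta(t^\circ)-\Xi$. If $R>s$, then $V>T$. The loss is then at least $V(t')$ when $\hat t\le t'$, and at least $2T(t')$ otherwise. Both bounds exceed $\{1-o(1)\}s-2\Xi$. Thus the loss is always at least $r_\theta(t^\circ)-2\Xi$. Taking expectations and using \eqref{eq:trivial} and equality in \eqref{eq:fixed} proves (i).

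Part (ii) follows from (i) and Lemmas~\ref{lem:benchmark} and~\ref{lem:gbs}.
\end{proof}

For $s/\log n\to\infty$, the normalized remainder in the heterogeneous Hamming theorem of \citet{Ghosh2026} therefore cannot be made $o(1/\sqrt{\log(n/s)})$ uniformly in $a$. This remains true for every level and for every other critical sequence.

\section{Discussion}
\label{sec:discussion}

First-order minimaxity hides a large difference between procedures. With $s=n^\beta$, every procedure in $\mathcal S_n$ makes at least a constant times $n^\beta/\sqrt{\log n}$ avoidable errors on some heterogeneous class, whereas \eqref{eq:main} is of order $\log\log n$. The loss does not come from premature stopping, since step-up procedures share it. A stepwise threshold is a fixed function of the number of observations beyond it. The optimal threshold depends on the density of the observations there, and in a heterogeneous class the first quantity does not determine the second.

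Our lower bounds apply in particular to rules that do not know $s$, such as GBS. The upper bounds in Theorem~\ref{thm:main} and Theorem~\ref{thm:step}(i) do use $s$. All results concern worst-case asymptotics for Hamming loss with independent noise, and the kernel rule is a proof device with no claim to good finite-sample behavior. We have not determined the limit of $\Ex^*$ in the bounded regime, the exact constant for GBS itself, or the corresponding cost under $\mathrm{FDP}+\mathrm{FNP}$ loss.

\appendix
\section*{Appendix: Technical Lemmas and Proofs}

Lemmas~\ref{lem:intensity}--\ref{lem:benchmark} describe the risk near the optimal threshold and compare $M(|\theta|)$ with $r_\theta^*$. Lemmas~\ref{lem:kernel} and~\ref{lem:upper} construct the optimal rule. Lemmas~\ref{lem:perturb} and~\ref{lem:lower} prove the lower bound, and Lemma~\ref{lem:gbs} treats GBS. Throughout,
\[
A=\sqrt{2\log n},\qquad B=\sqrt{2\log s},\qquad m=A-B,\qquad\varrho=A/m,\qquad\gamma=d/f.
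\]
Sets such as $\{f_0\ge w\}$ are subsets of $[0,\infty)$. Since $m=2\log(n/s)/(A+B)$, we have $mA\to\infty$. Considering $B\le A/2$ and $B>A/2$ separately gives
\begin{equation}\label{eq:rho}
1\le\varrho\le A^2,\qquad\varrho\le\max\{2,8B^3/A\}.
\end{equation}

\begin{lemma}[Bounds on the intensities]\label{lem:intensity}
Uniformly over $|S_\theta|=s$, the following hold.
\begin{enumerate}
\item[(a)] For $y\in[0,A]$ and $u\in\R$, $f(y+u)\le\{f(y)+1\}\max(e^{Bu},e^{-Au})$.
\item[(b)] If $y\in[0,A]$ and $|\gamma(y)|\le1/3$, then $\{\log(f_1/f_0)\}'(y)\ge\{1-o(1)\}m$.
\item[(c)] For $1\le w\le\sqrt n$, we have $\{f_0\ge w\}\subseteq[0,A]$ and
\[
\int_{f_0<w}f_0\le\frac{Cw}A,\qquad
\int_{f_0<w}\sqrt{f_0}\le\frac{C\sqrt w}A,\qquad
\int_{f_0\ge w}\frac1{f_0}\le\frac C{Aw}.
\]
\end{enumerate}
\end{lemma}

Parts (a) and (b) produce the factors $A+B$ and $A-B$ in \eqref{eq:ub}. The Jensen argument for (b) is the score bound of \citet{JZ2009}.

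\begin{proof}[{\bf Proof of Lemma~\ref{lem:intensity}}]
(a) We have $\phi(x+u)\le e^{B|u|}\{\phi(x)+\phi(B)\}$. This is immediate for $|x|\le B$, and for $|x|>B$ it follows from $(x+u)^2/2\ge B|x+u|-B^2/2\ge B^2/2-B|u|$. Sum over the $2s$ terms of $f_1$, and use $2s\phi(B)<1$ and $f_0(y+u)\le f_0(y)e^{-yu}$.

(b) Write $f_1(y)=\sum_{j=1}^{2s}\phi(x_j)$. Jensen's inequality with weights $\phi(x_j)/f_1(y)$, together with $f_1\ge f_0/2\ge n\phi(y)/2$, gives
\[
\exp\{(f_1'/f_1)^2/2\}\le2s\phi(0)/f_1\le(4s/n)e^{y^2/2}.
\]
With $D=2\log\{n/(4s)\}$, the derivative in question is therefore at least
\[
y-\sqrt{y^2-D}=\frac D{y+\sqrt{y^2-D}}\ge\frac D{A+\sqrt{B^2+3}}\sim m.
\]

(c) The solution $y$ of $f_0(y)=w$ lies in $[A/2,A]$. Use $f_0(y+u)\le we^{-yu}$ and $\int_0^ye^{x^2/2}dx\le2e^{y^2/2}/y$.
\end{proof}

\begin{lemma}[Integration across the threshold]\label{lem:margin}
Let $1\le v\le w\le(\log n)^4$, and fix $\delta\in(0,1/3]$. Put
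\[
\sigma=\sqrt{vf},\qquad z=|d|/\sigma,\qquad\mathcal N=\{y\in[0,A]:|\gamma(y)|\le\delta/\varrho\}.
\]
For every nonincreasing $H\ge0$ and $j\in\{0,1\}$,
\begin{equation}\label{eq:near}
\int_{\mathcal N}\sigma z^jH(z)\,dy\le e^{C\delta}\,\frac{4v}m\int_0^\infty x^jH(x)\,dx.
\end{equation}
Moreover,
\begin{equation}\label{eq:far}
\int_{\{f_0\ge w\}\setminus\mathcal N}\sigma e^{-z/2}\,dy\le C_\delta\,\frac vm\min\Big\{1,\frac{v\varrho^2}w\Big\}.
\end{equation}
\end{lemma}

This lemma converts an error of standard deviation $\sigma(y)$ in estimating $d(y)$ into a number of wrong decisions.

\begin{proof}[{\bf Proof of Lemma~\ref{lem:margin}}]
Since $\gamma=\tanh\{\frac12\log(f_1/f_0)\}$ is increasing, $\mathcal N$ is an interval, which we may assume nonempty. Lemma~\ref{lem:intensity}(b) gives $\gamma'\ge e^{-\delta}m/2$ on it. Its length is thus at most $6\delta/A$, so $f=2f_0/(1-\gamma)$ lies between its minimum $f_*$ on $\mathcal N$ and $e^{C\delta}f_*$. Substitute $x=|\gamma|\sqrt{f_*/v}$ on each side of $t_\theta$. Then
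\[
x\le z\le e^{C\delta}x,\qquad \sigma\,|dy|\le e^{C\delta}(2v/m)\,|dx|,
\]
and \eqref{eq:near} follows.

Next, $\sigma e^{-z/2}\le C\sigma z^{-3}\le Cv^2/(|\gamma|^3f_0)$. By Lemma~\ref{lem:intensity}(c), the set where $|\gamma|>1/3$ contributes at most $Cv^2/(Aw)$, which is within the bound \eqref{eq:far}. On the rest of the domain, $f\le3f_0$ and $|\gamma|>\delta/\varrho$, so the integrand is at most
\[
C_\delta\min\{\sqrt{vf_0},\ v^2\varrho^3/f_0\}.
\]
Use the first term where $f_0<v\varrho^2$ and the second elsewhere, and apply Lemma~\ref{lem:intensity}(c).
\end{proof}

\begin{lemma}[The minimax risk and the best threshold]\label{lem:benchmark}
Uniformly over $|S_\theta|=s$,
\[
0\le r_\theta^*-M(|\theta|)\le C\varrho.
\]
\end{lemma}

In particular, if $s\le n^\beta$ for a fixed $\beta<1$, the minimax risk of every heterogeneous class is given by the explicit integral $r_\theta^*$ up to a bounded number of errors.

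\begin{proof}[{\bf Proof of Lemma~\ref{lem:benchmark}}]
The first inequality is \eqref{eq:trivial}. For the second, let $Q_j$ be the law under $\theta$ of the multiset $\{Y_i:i\ne j\}$. Average the risk of any rule over all permutations and sign changes of $\theta$. The result has the form
\begin{equation}\label{eq:sym}
\int_0^\infty\Big\{\sum_{j\notin S_\theta}p_0(y)\,Q_j\psi_y+\sum_{j\in S_\theta}p_{\theta_j}(y)\,(1-Q_j\psi_y)\Big\}\,dy.
\end{equation}
Here $\psi_y\in[0,1]$ is the symmetrized probability of rejecting an observation of size $y$, as a function of the multiset of the other sizes, and $Q_j\psi_y$ is its mean under $Q_j$. It suffices to bound \eqref{eq:sym} from below.

Put $v=e^2A$ and fix $y$ with $f_0(y)\ge v$, so that $y\le A$. By \eqref{eq:folded}, $p_\mu(x)\ge e^{-2}p_\mu(y)$ for all $\mu$ and all $x\in[y,y+1/A]$. Hence $Y_j$ can be generated as follows: with probability $p_{\theta_j}(y)/v$ it is uniform on this interval, and otherwise it comes from a residual law depending on $j$. Let $\mathcal I$ be the random set of indices that use the uniform law. For nonempty $I$, let $Q^I$ be the law of a multiset made of $|I|-1$ uniform draws and one residual draw for each $i\notin I$. Then
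\[
p_{\theta_j}(y)\,Q_j=v\,\E\big[\mathbf1\{j\in\mathcal I\}\,Q^{\mathcal I}\big].
\]
Let $N_0$ and $N_1$ count the nulls and signals in $\mathcal I$. The integrand of \eqref{eq:sym} equals
\[
v\,\E\big[N_0\,Q^{\mathcal I}\psi_y+N_1(1-Q^{\mathcal I}\psi_y)\big]\ge v\,\E\min(N_0,N_1).
\]

We have $v\E N_k=f_k(y)$. Therefore $\min(f_0,f_1)-v\E\min(N_0,N_1)=\E D_+$, where $D=\pm v(N_1-N_0)$ has mean $-|d|$. The variable $D$ has variance at most $\sigma^2=vf$, and its centered independent summands are bounded by $v\le\sigma$. From $e^x\le1+x+x^2$ on $[-1,1]$ and $x_+\le e^{x-1}$, we get $\E D_+\le\sigma e^{-z}$.

By Lemma~\ref{lem:margin} with $w=v$ and $\delta=1/3$, this bound integrates to at most $Cv/m\le C\varrho$. On $\{f_0<v\}$, bounding the integrand of \eqref{eq:sym} below by zero loses at most $\int_{f_0<v}f_0\le C$.
\end{proof}

We next construct a kernel whose variance is small under the envelope of Lemma~\ref{lem:intensity}(a). Given $1\le B_+\le B_-$ and $\Lambda\ge e$, put
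\[
\kappa=B_-+B_+,\qquad v=\frac{\kappa\log\Lambda}{2\pi^2},\qquad\omega(u)=\max(e^{B_+u},e^{-B_-u}).
\]
On the strip $-B_-/2<\Im\xi<B_+/2$, define
\begin{equation}\label{eq:kernel}
\widehat K(\xi)=1-\exp\{-\Lambda\sech\zeta-\sqrt\Lambda\sech(\zeta/2)\},
\qquad
\zeta=\frac{2\pi\xi}\kappa+\frac{i\pi}2\,\frac{B_--B_+}\kappa,
\end{equation}
and let $K(u)=(2\pi)^{-1}\int_\R\widehat K(\xi)e^{iu\xi}d\xi$.

\begin{lemma}[A kernel for exponential weights]\label{lem:kernel}
The function $K$ is real and satisfies
\begin{equation}\label{eq:norms}
\int K^2\omega\le v+C\sqrt{\kappa v},\qquad
\int_{|u|>1}K^2\omega\le C\kappa,\qquad
\|K\|_\infty\le Cv,\qquad
\|K\|_1^2\le\frac{Cv}{B_+}.
\end{equation}
Write $b_K(x)=\int K(u)\phi(u-x)\,du-\phi(x)$. There is an absolute constant $C_0\ge e$ for which the following hold for all real $x$.
\begin{enumerate}
\item[(a)] If $(B_-,B_+)=(A,B)$ and $\Lambda\ge C_0B^3/A$, then $|b_K(x)|\le s^{-2}$.
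\item[(b)] If $B_-=B_+=8A$, then $|b_K(x)|\le Ce^{-c\Lambda}\phi(x)+Cn^{-4}$.
\end{enumerate}
\end{lemma}

The first term in the exponent of \eqref{eq:kernel} makes the bias small. The second keeps $\widehat K$ close to an indicator function up to the edges of the strip.

\begin{proof}[{\bf Proof of Lemma~\ref{lem:kernel}}]
The strip corresponds to $|\Im\zeta|<\pi/2$. For $|h|<\pi/2$,
\begin{equation}\label{eq:sech}
\Re\sech(x+ih)=\frac{\cosh x\cos h}{\sinh^2x+\cos^2h}\ge\frac{\cos h}{\cosh x},
\qquad|\sech(x+ih)|\le\frac1{|\sinh x|}.
\end{equation}
With $x=\Re\zeta$, it follows that $|1-\widehat K|\le\exp(-\sqrt{\Lambda/2}\,e^{-|x|/2})\le1$. Since $|1-e^{-w}|\le|w|$ when $\Re w\ge0$, also $|\widehat K|\le C\sqrt\Lambda e^{-|x|/2}$ for $|x|\ge\log\Lambda$. Thus, throughout the strip,
\begin{equation}\label{eq:plateau}
\big|\widehat K(\xi)-\mathbf1\{|\Re\xi|\le\pi v\}\big|\le C\exp\Big\{-\frac\pi\kappa\big||\Re\xi|-\pi v\big|\Big\}.
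\end{equation}
The kernel is real because $\widehat K(-\xi)=\overline{\widehat K(\xi)}$ for real $\xi$.

A contour shift shows that $K(u)e^{hu}$ has Fourier transform $\widehat K(\cdot+ih)$ for $-B_-/2<h<B_+/2$. Let $K_0(u)=\sin(\pi vu)/(\pi u)$, so that $\|K_0\|_2^2=v$. Plancherel's identity and \eqref{eq:plateau} give $\|Ke^{h\cdot}-K_0\|_2^2\le C\kappa$. Letting $h$ tend to each endpoint and using Fatou's lemma, we obtain $\|K\sqrt\omega-K_0\|_2^2\le C\kappa$. This proves the first two bounds in \eqref{eq:norms}. The third follows from \eqref{eq:plateau}, and the fourth from the Cauchy--Schwarz inequality and $\int\omega^{-1}\le2/B_+$.

For the bias, use
\[
b_K(x)=\frac1{2\pi}\int_\R\{\widehat K(\xi)-1\}e^{ix\xi-\xi^2/2}\,d\xi.
\]
In (a), put $\epsilon=\pi B/\kappa\le\pi/2$. For real $|\xi|\le2B$ we have $\Im\zeta=\pi/2-\epsilon$ and $|\Re\zeta|\le4\epsilon$. The identity in \eqref{eq:sech} gives $\Re\sech\zeta\ge c/\epsilon\ge cA/B$, so $|1-\widehat K|\le e^{-cC_0B^2}\le s^{-3}$ if $C_0$ is large. The range $|\xi|>2B$ contributes at most $s^{-4}$.

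In (b), move the contour to $\Im\xi=h$, where $h$ is the point of $[-2A,2A]$ nearest to $x$. On this line,
\[
|e^{ix\xi-\xi^2/2}|\le(e^{-x^2/2}+n^{-4})e^{-(\Re\xi)^2/2}.
\]
By \eqref{eq:sech}, $|1-\widehat K|\le e^{-c\Lambda}$ where $|\Re\xi|\le2A$. The rest of the line contributes at most $Cn^{-4}$.
\end{proof}

\begin{lemma}[An adaptive rule]\label{lem:upper}
Let $\ell\to\infty$ satisfy $B^3/A\le e^\ell\le A^2$. There is a rule $\varphi$, depending only on $n$, $s$ and $\ell$, such that
\[
\sup_{|S_\theta|=s}\{r(\theta,\varphi)-r_\theta^*\}\le\{1+o(1)\}\frac{(A+B)\ell}{2\pi^2m}.
\]
\end{lemma}

The rule estimates the sign of $d(Y_i)$ from the other observations. Far in the tail, where more bias can be tolerated, it switches to a kernel with smaller variance.

\begin{proof}[{\bf Proof of Lemma~\ref{lem:upper}}]
\emph{Step 1: the rule.} Put $w_1=Ae^{3\ell}$ and $w_2=A\sqrt\ell$. We use the kernel \eqref{eq:kernel} on two zones:
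\[
\begin{array}{lll}
\mathcal Z_1=\{y\ge1:f_0\ge w_1\},&(B_-,B_+,\Lambda)=(A,B,C_0e^\ell),&v=v_1\sim(A+B)\ell/(2\pi^2),\\[.5ex]
\mathcal Z_2=\{w_2\le f_0<w_1\},&(B_-,B_+,\Lambda)=(8A,8A,\ell^2),&v=v_2=16A\log\ell/\pi^2.
\end{array}
\]
On both zones $f_0/v\to\infty$ uniformly, and $\kappa=o(v)$. For $y$ in either zone, let
\[
W_y(x)=K(x-y)+K(-x-y),\qquad
\hat d(y)=\sum_{j=1}^nW_y(X_j)-(n-s)\int W_y\phi-f_0(y),
\]
and $\hat d_{-i}(y)=\hat d(y)-W_y(X_i)$. Let $U,U_1,\ldots,U_n$ be auxiliary independent uniform variables on $[-1,1]$; they are removed in Step~5. Accept $H_{0i}$ if $Y_i<1$, and reject it if $f_0(Y_i)<w_2$. Otherwise, reject it exactly when
\[
\hat d_{-i}(Y_i)>\sqrt{f_0(Y_i)}\,U_i.
\]

\emph{Step 2: bias and fluctuations.} Define $\sigma$ and $z$ as in Lemma~\ref{lem:margin}, with the value of $v$ for the zone. At each point,
\begin{equation}\label{eq:dichotomy}
f\le3f_0\qquad\text{or}\qquad\sqrt{f/v}\le3z,
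\end{equation}
according as $|\gamma|\le1/3$ or not. Only signals contribute to the bias. By Lemma~\ref{lem:kernel}, $|\E\hat d-d|$ is at most $1$ on $\mathcal Z_1$, and at most $Ce^{-c\ell^2}f+1$ on $\mathcal Z_2$. On $\mathcal Z_2$, \eqref{eq:dichotomy} gives $f/\sigma\le Ce^{3\ell/2}+3z$. Hence, on both zones,
\begin{equation}\label{eq:small}
|\E\hat d-d|+\sqrt{f_0}+2\|W_y\|_\infty\le\epsilon_n\sigma(1+z)
\end{equation}
for a deterministic sequence $\epsilon_n\to0$, which we may enlarge below.

The variance of $\hat d(y)$ is at most $\int_0^\infty W_y^2f$. Since $f$ is even, Minkowski's inequality bounds the square root of this integral by
\[
\Big\{\int_{u>-y}K(u)^2f(y+u)\,du\Big\}^{1/2}+\Big\{\int_{u<-y}K(u)^2f(y+u)\,du\Big\}^{1/2}.
\]
By Lemma~\ref{lem:intensity}(a), \eqref{eq:norms} and $y\ge1$, this is at most $\{1+o(1)\}\sigma$.

Let $\Psi_n(x)$ be the supremum of $\Prob\{\pm(\hat d-\E\hat d)\ge x\sigma\}$ over $\theta$, $y$ and the sign. The summands of $\hat d$ are uniformly $o(\sigma)$. The exponential moment bound used in Lemma~\ref{lem:benchmark}, and Lindeberg's theorem along subsequences on which the normalized variance converges, give
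\begin{equation}\label{eq:Psi}
\Psi_n(x)\le e^{2-x}\quad(x\in\R),\qquad\limsup_n\Psi_n(x)\le\bar\Phi(x)\quad(x>0).
\end{equation}
Put $H_n(x)=\Psi_n\{x-\epsilon_n(1+x)\}$, a nonincreasing function.

\emph{Step 3: the risk at a point.} Let $\psi_i(y)=\Prob\{\hat d_{-i}(y)>\sqrt{f_0(y)}\,U\}$, and define $\psi(y)$ in the same way from $\hat d(y)$. Since $\hat d_{-i}(y)$ is independent of $X_i$, a point $y$ of either zone contributes
\[
\sum_{i\notin S_\theta}p_0\psi_i+\sum_{i\in S_\theta}p_{\theta_i}(1-\psi_i)-\min(f_0,f_1)
\le|d|\,\big|\psi-\mathbf1\{d>0\}\big|+f\max_i|\psi_i-\psi|
\]
to the integral that gives $r(\theta,\varphi)-r_\theta^*$. By \eqref{eq:small}, the first term is at most $\sigma zH_n(z)$.

The distribution function of $\sqrt{f_0}\,U$ is Lipschitz, and is constant on each side of $[-\sqrt{f_0},\sqrt{f_0}]$. Independence and \eqref{eq:small} therefore give
\[
|\psi_i-\psi|\le\frac{\E|W_y(X_i)|}{2\sqrt{f_0}}\,
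\Prob\big\{|\hat d_{-i}|\le\sqrt{f_0}+\|W_y\|_\infty\big\}
\le\frac{\|K\|_1}{\sqrt{f_0}}H_n(z).
\]
By \eqref{eq:norms} and \eqref{eq:dichotomy}, $f\|K\|_1/\sqrt{f_0}\le CB^{-1/2}\sigma\sqrt{f/f_0}\le\epsilon_n\sigma(1+z)$. The total contribution of $y$ is thus at most
\begin{equation}\label{eq:integrand}
\sigma\{z+\epsilon_n(1+z)\}H_n(z)\le C\sigma e^{-z/2}.
\end{equation}

\emph{Step 4: integration.} On $[0,1)$ we have $d<0$, so accepting costs nothing. The set $\{f_0<w_2\}$ costs at most $C\sqrt\ell$ by Lemma~\ref{lem:intensity}(c). By Lemma~\ref{lem:margin}, $\mathcal Z_2$ costs at most $Cv_2/m$. Both are $o(v_1/m)$.

Fix $\delta\in(0,1/3]$. By \eqref{eq:rho}, $v_1\varrho^2/w_1\le C\ell e^{-\ell}\to0$, so \eqref{eq:far} shows that $\mathcal Z_1\setminus\mathcal N$ costs $o(v_1/m)$. By \eqref{eq:near}, \eqref{eq:Psi}, \eqref{eq:integrand} and the reverse Fatou lemma, $\mathcal Z_1\cap\mathcal N$ costs at most
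\[
e^{C\delta}\,\frac{4v_1}m\Big\{\int_0^\infty x\bar\Phi(x)\,dx+o(1)\Big\}=\{e^{C\delta}+o(1)\}\frac{v_1}m.
\]
Let $\delta\downarrow0$.

\emph{Step 5: removing the randomization.} Average the density of each $X_i$ over the cells of a grid of mesh $n^{-3}$. This changes the joint law by at most $n^{-2}$ in total variation, for every $\theta$. Under the averaged law, the relative position of each $X_i$ in its cell is uniform and independent of everything else. Split its binary digits into two independent uniform variables. Use one as a new position in the cell and the other to generate $U_i$, and apply the rule of Step~1. The result is a nonrandomized rule whose risk differs from the original one by $O(1/n)$.
\end{proof}

We turn to the lower bound. In the next two lemmas we assume that $\ell=\log(B^3/A)\to\infty$, and put
\[
v=\frac{(A+B)\ell}{2\pi^2},\qquad\lambda=s^{1/\ell},\qquad\varepsilon=\frac1{\varrho\ell}.
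\]
Then $\ell\le2\log B$, $A\le B^3=\lambda^{o(1)}$ and $\lambda=s^{o(1)}$. Also $\varepsilon\ge e^{-C\ell}$ by \eqref{eq:rho}. Define $t>0$ and $\mu_1<t<\mu_2$ by
\[
2n\phi(t)=\lambda,\qquad\frac s4\phi(t-\mu_1)=\lambda,\qquad\frac s4\phi(\mu_2-t)=\varepsilon\lambda.
\]
Since $t^2-(t-\mu_1)^2=2\log(8n/s)$, we have
\begin{equation}\label{eq:locations}
t\sim A,\qquad t-\mu_1\sim\mu_2-t\sim B,\qquad\mu_1\sim m,\qquad\mu_1t\to\infty.
\end{equation}
Finally, let
\[
\Omega(u)=\tfrac12\big\{e^{-tu}+e^{(\mu_1-t)u}+\varepsilon e^{(\mu_2-t)u}\big\}.
\]

\begin{lemma}[A least favorable perturbation]\label{lem:perturb}
There is a real polynomial $\Pi$ with $\Pi(0)=1$ such that
\begin{enumerate}
\item[(a)] $\int\Pi^2/\Omega\le\{1+o(1)\}/v$;
\item[(b)] $|\Pi(u)|\le e^{o(1)t|u|}$ uniformly over $|u|\ge t$;
\item[(c)] $g(u)=\Pi(u)e^{-u^2/4}$ equals $\phi*\nu$ for a nonatomic signed measure $\nu$ with $\|\nu\|\le\lambda^{o(1)}$.
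\end{enumerate}
\end{lemma}

Part (a) says that the perturbation is hard to detect. Part (c) says that it can be produced by moving few signals.

\begin{proof}[{\bf Proof of Lemma~\ref{lem:perturb}}]
Let $N=\lceil B^2/\ell^2\rceil$. Let $\Pi$ minimize $\int\Pi^2/\Omega$ among real polynomials of degree less than $N$ with $\Pi(0)=1$, and denote the minimum by $1/v'$.

(a) We must show $v'\ge\{1-o(1)\}v$, so we may assume $v'\le v$. Put $J=v'\Pi/\Omega$. Then $\int J^2\Omega=v'$, and minimality gives $\int Jq=q(0)$ for all polynomials $q$ of degree less than $N$. The transform $\widehat J(\xi)=\int J(u)e^{-i\xi u}du$ is bounded and analytic on the closed strip
\[
-t/2\le\Im\xi\le(\mu_2-t)/2,
\]
and $1-\widehat J$ has a zero of order at least $N$ at the origin. On each boundary line $\Im\xi=h$ we have $e^{2hu}\le2\Omega(u)/\varepsilon$, so $\int|\widehat J|^2\le4\pi v/\varepsilon$ there.

Consider
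\[
\tau(\xi)=\frac{\sinh(\pi\xi/\mu_2)}{\sinh\{\pi(\xi+it)/\mu_2\}}.
\]
It has no pole in the strip, and its only zero there is a simple zero at the origin. From $|\sinh(x+ih)|^2=\sinh^2x+\sin^2h$,
\begin{equation}\label{eq:blaschke}
1-|\tau(x+ih)|^2=\frac{\sin(\pi t/\mu_2)\,\sin\{\pi(2h+t)/\mu_2\}}{\sinh^2(\pi x/\mu_2)+\sin^2\{\pi(h+t)/\mu_2\}}.
\end{equation}
Thus $|\tau|=1$ on the boundary and $|\tau|\to1$ at infinity. Hence $F=(1-\widehat J)/\tau^N$ is bounded and analytic in the strip, with $|F|\le1+|\widehat J|$ on the boundary.

Define $h_0$ by $2h_0+t=(1-\ell^{-2})\mu_1/2+\ell^{-2}\mu_2$. Then $(2h_0+t)/\mu_2\in[\ell^{-2},2/3]$, so the line $\Im\xi=h_0$ is at distance at least $\mu_2/(2\ell^2)$ from the boundary. For points on this line, the Poisson kernel of the strip is at most $C\ell^2/\mu_2$, by comparison with a half-plane. Poisson's formula and the Cauchy--Schwarz inequality give
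\[
|F(x+ih_0)|\le1+\Big(\frac{C\ell^2v}{\mu_2\varepsilon}\Big)^{1/2}\le e^{C\ell}.
\]
By \eqref{eq:locations}, $\sin(\pi t/\mu_2)\ge cB/A$. The denominator in \eqref{eq:blaschke} is at most $e^{2\pi|x|/\mu_2}$, and $NB/A\ge e^\ell/\ell^2$. Therefore
\[
|\tau(x+ih_0)|^N\le\exp\{-c\,\ell^{-4}e^{\ell-2\pi|x|/\mu_2}\}.
\]
It follows that $|1-\widehat J(x+ih_0)|\le e^{C\ell-c\ell^2}\to0$ whenever $2\pi|x|/\mu_2\le\ell-6\log\ell$.

Finally, $\Omega(u)$ is at least $e^{(\mu_1/2-t)u}$ and at least $(\varepsilon/2)e^{(\mu_2-t)u}$. A weighted geometric mean of these bounds gives $\Omega(u)\ge(\varepsilon/2)^{1/\ell^2}e^{2h_0u}=\{1-o(1)\}e^{2h_0u}$. By Plancherel's identity,
\[
v'=\int J^2\Omega\ge\frac{1-o(1)}{2\pi}\int|\widehat J(x+ih_0)|^2dx\ge\{1-o(1)\}\frac{\mu_2\ell}{2\pi^2}.
\]
Since $\mu_2\sim A+B$, this proves (a).

(b) Put $L=N/B\ge1$. On $[0,L]$ we have $\Omega\le e^{CN}$, so $L^{-1}\int_0^L\Pi^2\le e^{CN}$ by (a). The orthonormal Legendre polynomials on $[0,1]$ of degree less than $N$ have coefficients bounded by $e^{CN}$. Expanding in them gives
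\begin{equation}\label{eq:coeff}
\Pi(u)=\sum_{j<N}b_j(u/L)^j,\qquad|b_j|\le e^{CN}.
\end{equation}
Using $\log(1+x)\le\sqrt x$, we get $|\Pi(u)|\le\exp(CN+\sqrt{NB|u|})$. This proves (b), because $N=o(t^2)$ and $B=O(t)$.

(c) For complex $w$,
\[
e^{wu-u^2/4}=\sqrt{4\pi}\,e^{w^2}\int\phi(u-x)\phi(x-2w)\,dx.
\]
On the circle $|w|=\sqrt N$, the mixing measure on the right has norm at most $e^{CN}$. Cauchy's formula for the $j$th derivative at $w=0$ gives $u^je^{-u^2/4}=\phi*\nu_j$, where $\nu_j$ is real and absolutely continuous, and
\[
\|\nu_j\|\le j!\,N^{-j/2}e^{CN}\le N^{j/2}e^{CN}\qquad(j<N).
\]
Since $\sqrt N/L\le\ell$, \eqref{eq:coeff} yields $\|\nu\|\le(C\ell)^N$. This is $\lambda^{o(1)}$, as $N\log\ell=o(B^2/\ell)$.
\end{proof}

\begin{lemma}[Lower bound for every rule]\label{lem:lower}
If $\ell=\log(B^3/A)\to\infty$, then $\Ex^*\ge\{1-o(1)\}v/m$.
\end{lemma}

The proof turns a testing rule into an estimator of the optimal threshold in a one-parameter family of priors.

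\begin{proof}[{\bf Proof of Lemma~\ref{lem:lower}}]
\emph{Step 1: the priors.} Let $\bar\nu$ be the translate of $\nu$ by $t$, minus $\nu(\R)\delta_{\mu_2}$. It has total mass zero. Put $\bar\eta=\lambda^{3/5}$. For $|\eta|\le\bar\eta$ and a number $k_1\in[s/5,s/3]$ chosen below, let
\[
G_\eta=k_1\delta_{\mu_1}+\frac s4\delta_{\mu_2}+\bar\eta|\bar\nu|+\eta\bar\nu.
\]
This measure is nonnegative and has no atom at zero. Its mass $\bar k\le0.6s$ does not depend on $\eta$. Given $\eta$, draw the $\theta_i$ independently from $(1-\bar k/n)\delta_0+G_\eta/n$ and give them independent random signs. Define
\[
\chi(k)=1-\frac{2(s-k)}{n-k},\qquad\bar\chi=\chi(\bar k-s^{2/3}),\qquad
d_\eta=\int p_\mu\,G_\eta(d\mu)-\bar\chi(n-\bar k)p_0.
\]
We have $d_0(t)=\lambda\{4k_1/s-1+o(1)\}$ uniformly in $k_1$. By continuity, we can choose $k_1\sim s/4$ such that $d_0(t)=0$.

\emph{Step 2: the optimal threshold.} Let $I=[t-\lambda^{-1/3},t+\lambda^{-1/3}]$ and
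\begin{equation}\label{eq:q}
q(y)=\partial_\eta d_\eta(y)=g(y-t)+g(-y-t)-\nu(\R)p_{\mu_2}(y).
\end{equation}
On $I$, $q=1+o(1)$. Indeed, $g(0)=1$ and $\|g'\|_\infty\le\|\nu\|$, the second term is negligible by Lemma~\ref{lem:perturb}(b), and the third is $O(\|\nu\|\lambda/s)$.

The measure $\bar\eta|\bar\nu|+\eta\bar\nu$ contributes at most $\lambda^{3/5+o(1)}$ to $d_\eta$ and to its derivative in $y$. On $I$, the functions $p_0,p_{\mu_1},p_{\mu_2}$ vary by a relative amount $O(A\lambda^{-1/3})$. Hence $|d_\eta|\le\lambda^{2/3+o(1)}$ there. From $p_\mu'(y)=\{\mu\tanh(\mu y)-y\}p_\mu(y)$ and \eqref{eq:locations}, we obtain, uniformly on $I$,
\begin{align*}
d_\eta'(y)&=k_1\mu_1\tanh(\mu_1y)p_{\mu_1}(y)+\frac s4\mu_2\tanh(\mu_2y)p_{\mu_2}(y)+O(\lambda^{2/3+o(1)})\\
&=\{1+o(1)\}\lambda m.
\end{align*}
Here the second term is $O(A\varepsilon\lambda)=O(\lambda m/\ell)$, and $m\ge1/A=\lambda^{-o(1)}$.

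Since $d_\eta(t)=\eta q(t)$, the function $d_\eta$ has a zero $t_\eta$ within $\lambda^{-2/5+o(1)}$ of $t$. By \eqref{eq:folded}, this is its only sign change on $[0,\infty)$. The implicit function theorem gives, uniformly in $\eta$,
\begin{equation}\label{eq:root}
\partial_\eta t_\eta=-\frac{1+o(1)}{\lambda m}.
\end{equation}

\emph{Step 3: restoring exact sparsity.} Fix a rule $\varphi$ and a vector $\theta$ with $k\le s$ nonzero coordinates. Set $s-k$ uniformly chosen zero coordinates equal to $\iota>0$. As $\iota\downarrow0$, the average risk of any fixed rule at the padded vector tends to
\[
s-k+\E_\theta\{T+\chi(k)V\},
\]
where $T$ and $V$ refer to the original support. By \eqref{eq:pointwise} and \eqref{eq:trivial}, the difference between these limits for $\varphi$ and for $\varphi^{t_\eta}$ is at most $\Ex(\varphi)$.

Under the prior, Bernstein's inequality gives $|k-\bar k|\le s^{2/3}$ except with probability $2e^{-cs^{1/3}}=o(1/n)$. When this holds, $k\le s$ and $0\le\chi(k)-\bar\chi\le Cs^{2/3}/n$. The rule $\varphi^{t_\eta}$ has $\E_\theta V\le\lambda$, and $\lambda s^{2/3}/n\to0$. Replacing $\chi(k)$ by $\bar\chi$ therefore increases the difference by at most $o(1)$. On the exceptional event the difference with weight $\bar\chi$ is at most $n$. Averaging over the prior gives, for every $\eta$,
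\begin{equation}\label{eq:regret}
\Ex(\varphi)+o(1)\ge\frac1n\sum_{i=1}^n\E_\eta\int_0^\infty|d_\eta(y)|\,\big|\psi_i(y)-\mathbf1\{y\ge t_\eta\}\big|\,dy.
\end{equation}
Here $\psi_i(y)$ is the average of $\varphi_i$ at $X_i=y$ and $X_i=-y$, and is a function of $(X_j)_{j\ne i}$.

Define the estimator $\hat t_i=\max I-\int_I\psi_i$, so that
\[
\hat t_i-t_\eta=\int_I\big(\mathbf1\{y\ge t_\eta\}-\psi_i(y)\big)\,dy.
\]
On one side of $t_\eta$, the function $|\psi_i-\mathbf1\{y\ge t_\eta\}|$ has integral at least $|\hat t_i-t_\eta|$ within $I$. It is bounded by one, and $|d_\eta(y)|\ge\{1-o(1)\}\lambda m|y-t_\eta|$ on $I$. Hence the $i$th integral in \eqref{eq:regret} is at least
\begin{equation}\label{eq:quadratic}
\{1-o(1)\}\frac{\lambda m}2(\hat t_i-t_\eta)^2.
\end{equation}

\emph{Step 4: the information bound.} Put $\underline f=(n-\bar k)p_0+k_1p_{\mu_1}+(s/4)p_{\mu_2}$. The Fisher information about $\eta$ in the whole sample satisfies $\mathcal J(\eta)\le\int_0^\infty q^2/\underline f$. The function $\underline f$ is even, and
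\[
\underline f(t+u)\ge\{2-o(1)\}\lambda e^{-u^2/2}\,\Omega(u)\qquad(u\in\R).
\]
By Lemma~\ref{lem:perturb}, the squared norms of the three terms of \eqref{eq:q} in $L^2([0,\infty),dy/\underline f)$ are at most
\[
\frac{1+o(1)}{2\lambda v},\qquad\frac C\lambda\int_t^\infty e^{-tu/2}du,\qquad\frac{4\|\nu\|^2}s,
\]
respectively. The last two are $o\{1/(\lambda v)\}$. Thus $\mathcal J(\eta)\le\{1+o(1)\}/(2\lambda v)$.

Give $\eta$ the density $\bar\eta^{-1}\cos^2\{\pi\eta/(2\bar\eta)\}$ on $[-\bar\eta,\bar\eta]$. The density of each observation is positive and affine in $\eta$, and $t_\eta$ is continuously differentiable. The van Trees inequality \citep{GL1995}, followed by \eqref{eq:root} and $\bar\eta^{-2}=o\{1/(\lambda v)\}$, gives
\[
\E(\hat t_i-t_\eta)^2\ge\frac{(\E\,\partial_\eta t_\eta)^2}{\E\mathcal J(\eta)+\pi^2/\bar\eta^2}\ge\{1-o(1)\}\frac{2v}{\lambda m^2}.
\]
Combining this with \eqref{eq:regret} and \eqref{eq:quadratic} proves the lemma, since no remainder depends on $\varphi$.
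\end{proof}

\begin{lemma}[A rate for GBS]\label{lem:gbs}
If $\log s/\log n\to\beta\in(0,1)$, then GBS at level $\alpha=1/A$ satisfies
\[
\sup_{|S_\theta|=s}\{r(\theta,\varphi^{\GBS})-r_\theta^*\}\le C_\beta\,s/A.
\]
\end{lemma}

The proof makes the crossing argument of \citet{Ghosh2026} quantitative. It uses Lemma~2 of that paper, which states that GBS has $\E_\theta V\le\alpha(s+1)/(1-\alpha)$ whenever $|S_\theta|=s$.

\begin{proof}[{\bf Proof of Lemma~\ref{lem:gbs}}]
Constants in this proof may depend on $\beta$. Put $a^*=\sqrt{2\log(n/s)}$ and $S(y)=\int_y^\infty f_1$. Define $y_j$ by $2\bar\Phi(y_j)=j/\{A(n+1)\}$, which is at most $c_j$. Since $f_1/f_0$ is increasing, $S(y_j)/j$ is nonincreasing in $j$. Let $j_0=\lceil s/A\rceil$, and let $k$ be the least $j\ge j_0$ with $S(y_j)<(1+1/A)j$. Then $k\le s$.

We claim that $\E R\ge k-Cs/A$. This is trivial if $k=j_0$. Otherwise $S(y_j)\ge(1+1/A)j$ for all $j<k$. Because $S(y_{j_0})\ge s/A$ and $y_{j_0}=a^*+o(1)$, at least $s/(2A)$ signals have magnitude at least $a^*-\sqrt A$. Since $y_1\sim A$,
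\[
S(y_1)\ge\frac s{2A}\bar\Phi(y_1-a^*+\sqrt A)=n^{\beta-(1-\sqrt{1-\beta})^2+o(1)}\ge n^c.
\]
By Chernoff's inequality, the probability that fewer than $j$ signals have $Y_i\ge y_j$ for some $j<k$ is at most $s\exp[-n^c/\{2(A+1)^2\}]$. Outside this event $R\ge k-1$, which proves the claim.

Now $V+T=s-R+2V$ and $r_\theta^*\ge s-S(t_\theta)$. The claim, the bound on $\E V$ and the definition of $k$ give
\[
r(\theta,\varphi^{\GBS})-r_\theta^*\le S(t_\theta)-S(y_k)+Cs/A.
\]
It remains to treat $D=y_k-t_\theta>0$. We have $f_0(t_\theta)=f_1(t_\theta)\le s$, and $f_0(y_k)\ge ck$ by Mills' ratio. Hence $D\le C\log(Cs/k)/A$. Also, $\phi^2\le\bar\Phi$ implies $f_1^2\le2sS$, so $\sqrt S$ is $\sqrt s$-Lipschitz. Since $S(y_k)\le2k$ and $1\le s/k\le A$,
\[
S(t_\theta)-S(y_k)\le2\sqrt{2ks}\,D+sD^2\le Cs/A.\qedhere
\]
\end{proof}

\end{document}
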